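\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\Err}{\mathcal E}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\PN}{\hat P_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVaR}{\operatorname{CVaR}^{P_0}_{1-\alpha}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Sampled MMD Distributionally Robust Chance-Constrained Optimization with an Optimal Fast-Rate Guarantee}
\author{Claude}
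\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper addresses a question left open by Nemmour, Kremer, Sch\"olkopf and Zhu on distributionally robust chance-constrained programs with maximum mean discrepancy (MMD) ambiguity sets. Their algorithm enforces a semi-infinite constraint only at the $N$ data points, and they bound the resulting constraint violation by $\mathcal O(1/\sqrt N)$. We show that the same algorithm, with the same dimension-free radius and any bounded kernel, has a much smaller error. For bounded constraints of pseudo-dimension $d$, with probability $1-\delta$, every feasible point violates the true conditional Value-at-Risk constraint by $\mathcal O\big((d\log(eN/d)+\log(1/\delta))/N\big)$. A lower bound valid for every kernel and radius matches this rate, including the logarithm. It also shows that the original guarantee needs a complexity term. For every Donsker class the violation is $o(1/\sqrt N)$. When the violation events have finite VC dimension, the chance constraint itself holds exactly beyond a sample size that we quantify, even for unbounded constraint functions.
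\end{abstract}

\section{Introduction}
A chance-constrained program (CCP) seeks the cheapest decision $x$ for which a random inequality $f(x,\xi)\le0$ fails with probability at most $\alpha$. If the law $P_0$ of $\xi$ is known only through $N$ observations, one may impose the constraint for all distributions in a ball around the empirical distribution. This gives a distributionally robust CCP (DRCCP). Nemmour, Kremer, Sch\"olkopf and Zhu~\cite{NKSZ} use a ball in the maximum mean discrepancy (MMD) of a kernel bounded by $C$, with radius
\begin{equation}\label{eq:eps0}
\eps_0=\sqrt{\frac CN}+\sqrt{\frac{2C\log(1/\delta)}N}.
\end{equation}
This ball contains $P_0$ with probability $1-\delta$, and its radius requires no knowledge of $f$. Their algorithm, MMD-DRCCP, replaces the chance constraint by a conditional Value-at-Risk (CVaR) constraint, applies the duality of~\cite{ZJDS}, and keeps the resulting semi-infinite constraint only at the observations.

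After the last step, the fact that the ball contains $P_0$ no longer implies feasibility. The main result of~\cite{NKSZ}, Proposition~3.1, states that if $f$ and the dual function are bounded by $M/2$, then the true CVaR of the solution is at most $M\sqrt{2\log(1/\delta)/N}$ with probability $1-\delta$. Faster rates are left there as an open problem. The other finite-sample analyses of MMD balls that we know of~\cite{SJ,ZL,DBB} concern the exact problem. The most recent one~\cite[Section~2.2]{DBB} notes that implementations with finitely many constraints come without a bound on the discretization error.

The statement in~\cite{NKSZ} needs a correction. Its proof applies McDiarmid's inequality to a function selected using the sample, and boundedness alone does not imply the conclusion (Section~\ref{sec:counter}). Uniform convergence, suggested in a remark there, repairs it and gives a violation of order $\sqrt{d/N}$ for a class of pseudo-dimension $d$. A fast rate can be deduced from the $\chi^2$ bounds of Duchi and Namkoong~\cite{DN}, but only after the radius is multiplied by about $\sqrt{d\log N}$ (Section~\ref{sec:related}). We show that the radius need not change. Table~\ref{tab:comp} compares the three guarantees.

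\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Analysis of the sampled program & MMD radius & CVaR violation\\
\midrule
\cite{NKSZ} with uniform convergence & $1/\sqrt N$ & $\sqrt{d/N}$\\
\cite{DN} with inclusion of balls & $\sqrt{d\log N/N}$ & $d\log N/N$\\
\textbf{This work}, upper bound & $1/\sqrt N$ & $d\log(eN/d)/N$\\
\textbf{This work}, lower bound & any & $d\log(eN/d)/N$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for constraints of pseudo-dimension $d\le N$, with $\alpha,\delta,M,C$ fixed.}
\label{tab:comp}
\end{table}

\medskip\noindent\textbf{Contributions and overview of results:}
\begin{enumerate}
\item We prove that sampling the constraint costs only second-order terms, both in the radius and in the constraint level (Proposition~\ref{prop:transfer}). The kernel is only assumed to be bounded, and no relation between it and the constraint functions is required.
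\item At the radius \eqref{eq:eps0} we obtain a CVaR guarantee for all feasible points and all bounded $f$, in terms of a local complexity of $f$ (Theorem~\ref{thm:main}). It gives the rate in Table~\ref{tab:comp}, and the rate $o(1/\sqrt N)$ for every Donsker class. No bound on the dual function is assumed. Data-dependent radii are treated in Corollary~\ref{cor:data}.
\item We give conditions under which the original chance constraint holds with no slack and no back-off, for possibly unbounded $f$ (Theorem~\ref{thm:chance} and Corollary~\ref{cor:chance}).
\item In Section~\ref{sec:examples} we show that the rate in Table~\ref{tab:comp} is optimal for this algorithm up to a universal constant, and that it is lost if the radius is $o(1/\sqrt N)$.
\end{enumerate}

\section{The sampled MMD-DRCCP}
This section recalls the program of~\cite{NKSZ} and defines the complexity measure used in our bounds. Throughout, $\xi_1,\dots,\xi_N$ are independent with law $P_0$ on $\Xi$, and $\PN$ is their empirical distribution. We write $Qh=\int h\,dQ$ and $[z]_+=\max\{z,0\}$. We take $\delta\in(0,1/2]$ and put $L=\log(1/\delta)$. The letter $c$ denotes a positive universal constant that may change from line to line, and a subscript indicates dependence on a parameter. Suprema of empirical processes are assumed to be measurable.

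\subsection{Kernels and the MMD}
Let $k$ be a measurable positive definite kernel on $\Xi$ with $k(\xi,\xi)\le C$. Assume that its reproducing kernel Hilbert space $\HH$ is separable, and denote its norm by $\|\cdot\|$. The MMD~\cite{Gretton} is $\MMD(P,Q)=\sup_{\|g\|\le1}(P-Q)g$. With $\Delta=\MMD(P_0,\PN)$, every $g\in\HH$ satisfies
\[
|g(\xi)|\le\sqrt C\,\|g\|,\qquad |(P_0-\PN)g|\le\Delta\|g\|,
\]
and $\Delta\le2\sqrt C$. Replacing $k$ by $k/C$ multiplies norms by $\sqrt C$ and divides the MMD by $\sqrt C$, so in proofs we may take $C=1$.

\subsection{CVaR approximation with sampled constraints}
Let $\alpha\in(0,1)$ and $f:\mathcal X\times\Xi\to\R$. The CCP minimizes a cost over $x\in\mathcal X$ subject to $P_0[f(x,\xi)>0]\le\alpha$. A sufficient condition for this constraint~\cite{RU,NS} is $\CVaR[f(x,\xi)]\le0$, where
\begin{equation}\label{eq:cvar}
\alpha\CVaR[f(x,\xi)]=\inf_{t\in\R}\big\{P_0[f(x,\cdot)+t]_+-t\alpha\big\}.
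\end{equation}
The sampled MMD-DRCCP with radius $\eps\ge0$ minimizes the cost over the set $\hat Z_\eps$ of those $x\in\mathcal X$ for which there are $t,g_0\in\R$ and $g\in\HH$ such that $h=g_0+g$ satisfies
\begin{subequations}\label{eq:program}
\begin{align}
\PN h+\eps\|g\|&\le t\alpha,\label{eq:budget}\\
[f(x,\xi_i)+t]_+&\le h(\xi_i),\qquad i=1,\dots,N.\label{eq:major}
\end{align}
\end{subequations}
Projecting $g$ onto the span of the functions $k(\xi_i,\cdot)$ preserves \eqref{eq:program}. Hence $\hat Z_\eps$ is exactly the feasible set of the finite program~(15) in~\cite{NKSZ}.

The two conditions force $t\ge0$. If $|f|\le M/2$, we may also assume $t\le M/2$, because otherwise lowering both $t$ and $g_0$ by $t-M/2$ preserves \eqref{eq:program}. The relevant classes of $[0,1]$-valued functions are therefore
\[
\LL_f=\big\{[f(x,\cdot)+t]_+/M:\ x\in\mathcal X,\ 0\le t\le M/2\big\},\qquad
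\mathcal I_f=\big\{\mathbf 1(f(x,\cdot)>0):\ x\in\mathcal X\big\}.
\]
The second class is defined for unbounded $f$ as well.

\subsection{Complexity of the constraint class}
For a class $\mathcal F$, let $\Rad(\mathcal F)=\E\sup_{F\in\mathcal F}\frac1N\sum_i\zeta_iF(\xi_i)$, where the $\zeta_i$ are independent uniform signs. We use the following variant of the critical radius from the theory of local Rademacher complexities~\cite{BBM}.

\begin{definition}\label{def:adm}
Let $\LL$ be a class of measurable functions $\Xi\to[0,1]$, and let
\[
\mathcal D_r=\{\ell-\ell':\ \ell,\ell'\in\LL,\ P_0(\ell-\ell')^2\le r\}.
\]
A number $r>0$ is \emph{admissible} for $\LL$ if $\Rad(\mathcal D_r)\le r$ and $\LL$ has a $\sqrt r$-net $\NN\subset\LL$ in $L^2(P_0)$ with $\log|\NN|\le Nr$.
\end{definition}

Every $r\ge1$ is admissible, so the definition places no restriction on $\LL$. Standard tools give much smaller values. Let $\Ent(\gamma)$ be the supremum, over probability measures $Q$, of the logarithm of the size of a smallest $\gamma$-net of $\LL$ in $L^2(Q)$.

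\begin{lemma}\label{lem:rates}
\begin{enumerate}
\item[(a)] If $\Ent(\gamma)\le d\log(A/\gamma)$ on $(0,1]$, with $A\ge e$ and $1\le d\le N$, then $r=c\,d\log(AN/d)/N$ is admissible.
\item[(b)] If $\Ent(\gamma)\le A\gamma^{-p}$ on $(0,1]$, with $A\ge1$ and $0<p<2$, then $r=c_p(A/N)^{2/(2+p)}$ is admissible.
\item[(c)] If $\LL$ is $P_0$-Donsker, there are admissible values $r_N=o(N^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $r<1$. Put $J(s)=\int_0^s\sqrt{1+\Ent(\gamma)}\,d\gamma$. The class of functions $(\zeta,\xi)\mapsto\zeta D(\xi)$, $D\in\mathcal D_r$, has envelope $1$, second moments at most $r$, and uniform entropy at most $2\Ent(\gamma/2)$. For such a class, \cite[Theorem~2.1]{VW11} gives
\[
\Rad(\mathcal D_r)\le c\Big(\frac{J(\sqrt r)}{\sqrt N}+\frac{J(\sqrt r)^2}{rN}\Big).
\]
Also $\Ent(\sqrt r)\le J(\sqrt r)^2/r$. So $r$ is admissible whenever $J(\sqrt r)/(r\sqrt N)$ is below a small universal constant. Parts (a) and (b) follow from $J(s)\le2s\sqrt{d\log(A/s)}$ and $J(s)\le c_p\sqrt A\,s^{1-p/2}$, respectively.

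For (c), fix $a>0$ and let $r=a/\sqrt N$. A bounded Donsker class has $L^2(P_0)$-entropy $o(\gamma^{-2})$ by Sudakov's minoration~\cite[Corollary~3.19]{LT}. So it has a $\sqrt r$-net with $\log|\NN|=o(\sqrt N)$. Asymptotic equicontinuity in mean and desymmetrization~\cite[Section~2.3]{VW96} give
\[
\Rad(\mathcal D_r)\le2\,\E\sup_{D\in\mathcal D_r}|(P_0-\PN)D|+\sqrt{r/N}=o(N^{-1/2}).
\]
Thus $a/\sqrt N$ is admissible for all large $N$, and $a$ was arbitrary.
\end{proof}

\begin{remark}
These conditions pass from $\{f(x,\cdot)/M\}$ to $\LL_f$. A $\gamma/2$-net of the former and a grid of at most $2/\gamma$ values of $t$ give a $\gamma$-net of the latter, and Lipschitz maps preserve bounded Donsker classes~\cite[Theorem~2.10.6]{VW96}.

By~\cite{Haussler}, a class of pseudo-dimension $d$ with values in an interval of length one has $\gamma$-nets in $L^1(Q)$ of size at most $e(d+1)(2e/\gamma)^d$. Hence, for $1\le d\le N$,
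\begin{equation}\label{eq:vc}
r=c\,d\log(eN/d)/N
\end{equation}
is admissible for $\LL_f$ if $\{f(x,\cdot)\}$ has pseudo-dimension at most $d$. It is admissible for $\mathcal I_f$ if the sets $\{f(x,\cdot)>0\}$ have VC dimension at most $d$. Part (a) also covers every bounded $f$ that is $G$-Lipschitz in $x\in\mathcal X\subset\R^n$, with $d=n+1$ and $A=c(1+G\operatorname{diam}(\mathcal X)/M)$.
\end{remark}

\section{Fast-rate guarantee for constraint satisfaction}\label{sec:guarantee}
Suppose that $h=g_0+g$ majorizes a function $\ell$ on the sample. The argument of~\cite{NKSZ} bounds $P_0h$ through the MMD and then bounds $P_0(\ell-h)$. Since $h$ is fitted to the data, a uniform bound on the second term pays for the size of a ball of $\HH$ a second time.

We use $h$ only as evidence that $\ell$ can be approximated from a ball of $\HH$. The MMD bound is then applied to a \emph{deterministic} best approximation $h^*$ from that ball. The residual $\ell-h^*$ is a fixed function, and its fluctuation turns out to be smaller than the gap $\PN(h-\ell)$, up to second-order terms. The program has already paid for this gap in \eqref{eq:budget}.

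\subsection{A deviation inequality}
We first need a margin bound. Its proof is the PAC-Bayesian argument with Gaussian perturbations of~\cite{LST,McAllester}, with the exponential moments of~\cite{Catoni}. For a given $R>0$, define the decreasing function
\[
j(s)=\frac{R^2}{Ns^2}\log\Big(e+\frac{Ns^2}{R^2}\Big),\qquad s>0.
\]

\begin{lemma}\label{lem:margin}
Let $C=1$, $\eta\in(0,1]$, $R>0$ and $v\ge\log(eN)$. Let $F:\Xi\times\R\to\R$ be measurable and $1$-Lipschitz in its second argument, and write $F_g(\xi)=F(\xi,g(\xi))$. With probability at least $1-e^{-v}$,
\[
Q[F_g>(1+\eta)s]\le(1+\eta)\,Q'[F_g>s]+c_\eta\big(j(s)+v/N\big)
\]
for all $\|g\|\le R$, all $s\in[1/N,3N]$, and both choices $(Q,Q')=(P_0,\PN)$ and $(Q,Q')=(\PN,P_0)$.
\end{lemma}
\begin{proof}
Put $q=\sqrt{1+\eta}$ and $\theta=\log q$. For a fixed set $S$, the binomial moment generating function and the inequalities $1-e^{-\theta}\ge\theta/q$ and $e^\theta-1\le q\theta$ give
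\[
\E e^{-\theta N\PN(S)}\le e^{-\theta NP_0(S)/q},\qquad \E e^{\theta N\PN(S)}\le e^{q\theta NP_0(S)}.
\]
Applying Jensen's inequality with the power $1/q$ to the second bound, we get, for both choices of $(Q,Q')$,
\begin{equation}\label{eq:mgf}
\E\exp\big\{(\theta N/q)\,(Q(S)-qQ'(S))\big\}\le1.
\end{equation}

Fix $s>0$, and set $\lambda=\log(e+Ns^2/R^2)$ and $\sigma^2=(q-1)^2s^2/(8\lambda)$. Let $(e_l)$ be an orthonormal basis of $\HH$. Let $\pi_g$ be the law of a sequence $w$ with independent coordinates $w_l\sim\mathrm N(\langle g,e_l\rangle,\sigma^2)$. For $\|g\|\le R$,
\[
\mathrm{KL}(\pi_g\,\|\,\pi_0)=\|g\|^2/(2\sigma^2)\le4Nj(s)/(q-1)^2.
\]
Define $w(\xi)=\sum_lw_le_l(\xi)$ if the series converges, and $w(\xi)=0$ otherwise. For each $\xi$, under $\pi_g$, this variable is Gaussian with mean $g(\xi)$ and variance $\sigma^2k(\xi,\xi)\le\sigma^2$. Hence $|w(\xi)-g(\xi)|>(q-1)s/2$ has $\pi_g$-probability at most $e^{-\lambda}\le j(s)$. The sets $S_w=\{\xi:F(\xi,w(\xi))>(1+q)s/2\}$ therefore satisfy
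\[
Q[F_g>qs]\le\int Q(S_w)\,d\pi_g+j(s),\qquad \int Q'(S_w)\,d\pi_g\le Q'[F_g>s]+j(s).
\]

Integrate \eqref{eq:mgf} for $S=S_w$ against $\pi_0$. Then apply Markov's inequality and the change of measure inequality $\int\varphi\,d\pi_g\le\mathrm{KL}(\pi_g\|\pi_0)+\log\int e^\varphi d\pi_0$. With probability at least $1-2e^{-v'}$, for both choices of $(Q,Q')$ and all $g$,
\[
\int\big(Q(S_w)-qQ'(S_w)\big)\,d\pi_g\le\frac q{\theta N}\big(\mathrm{KL}(\pi_g\|\pi_0)+v'\big).
\]
On this event, $Q[F_g>qs]\le qQ'[F_g>s]+c_\eta(j(s)+v'/N)$ for all $\|g\|\le R$.

Finally take a union bound over the at most $c_\eta\log(eN)$ integer powers of $q$ in $[1/N,3qN]$. Since $v\ge\log(eN)$, some $v'\le c_\eta v$ makes the failure probability at most $e^{-v}$. For a general $s$, use the power of $q$ in $[s,qs)$ and the monotonicity of $j$.
\end{proof}

The next lemma is the main step. Let $\psi(z)=\min\{z^2,|z|\}$.

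\begin{lemma}\label{lem:key}
Let $C=1$, let $\NN$ be a finite set of measurable functions $\Xi\to[0,1]$, and let $\log(eN|\NN|/\delta)\le u\le N$. Put
\[
\Lambda=\log(e+N/u),\qquad \omega_0=(\sqrt u\,\Lambda+L)/N.
\]
With probability at least $1-\delta$, for all $\ell\in\NN$, $g_0\in\R$ and $g\in\HH$,
\begin{equation}\label{eq:key}
|(P_0-\PN)\ell|\le\tfrac12\PN\psi(\ell-g_0-g)+(\Delta+c\,\omega_0)\|g\|+c\,u/N.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: discretization.} Since $\omega_0\ge1/N$, the claim is trivial for $\|g\|>N$. Otherwise choose $R\in\{1/N,2/N,\dots,N\}$ with $\|g\|\le R\le\|g\|+1/N$. Projecting $g_0$ onto $[-R,1+R]$ does not increase $|\ell-g_0-g|$ at any point. Rounding it to a multiple of $1/N$ in this interval changes $\psi(\ell-g_0-g)$ by at most $2/N$. There are at most $4N^4$ resulting pairs $(R,g_0)$. As $\Delta$ and $\omega_0$ are bounded by universal constants, it suffices to prove
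\begin{equation}\label{eq:goal}
|(P_0-\PN)\ell|\le\tfrac12\PN\psi(\ell-h)+\Delta R+c\,\Err,\qquad \Err:=u/N+R\omega_0,
\end{equation}
for all such pairs, all $\ell\in\NN$, and all $h=g_0+g$ with $\|g\|\le R$. For these functions, both $|h|$ and $|\ell-h|$ are at most $1+2R\le3N$.

\emph{Step 2: elementary estimates.} Define
\[
B=\max\Big\{1,\frac{R\Lambda}{\sqrt u}\Big\},\quad \psi_B(z)=\min\Big\{\frac{z^2}B,|z|\Big\},\quad s_0=B\sqrt{\frac uN},\quad v_0=4\log\frac{eN}\delta.
\]
Then $\psi_B\le\psi$ and $1/N\le s_0\le B$. We claim that
\begin{equation}\label{eq:elem}
\frac{Bu}N\le\Err,\qquad \frac{Rv_0}N\le8\Err,\qquad \int_{s_0}^\infty\psi_B'(s)j(s)\,ds\le8\Err.
\end{equation}
The first bound is immediate. The second follows from $\log(eN)\le\Lambda+1+\log u\le\Lambda+2\sqrt u-1\le2\sqrt u\,\Lambda$.

For the third, note that $y\mapsto y\log(e+N/y^2)$ is increasing: its derivative is $\log z-2+2e/z\ge\log2$, where $z=e+N/y^2$. Since $R/B\le\sqrt u/\Lambda$,
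\[
Bj(B)\le\frac RN\,\frac{\sqrt u}\Lambda\log\Big(e+\frac{N\Lambda^2}u\Big)\le\frac RN\,\frac{\sqrt u}\Lambda(\Lambda+2\log\Lambda)\le\frac{2R\sqrt u}N.
\]
For $s<B$ we have $\psi_B'(s)=2s/B$ and $j(s)\le(B/s)^2j(B)$. For $s>B$ we have $\psi_B'(s)=1$ and $j(s)\le(B/s)^2(1+2\log(s/B))j(B)$. So the integral is at most $(\log(N/u)+3)Bj(B)\le8R\sqrt u\,\Lambda/N$. This proves \eqref{eq:elem}.

\emph{Step 3: the good event.} For each triple $(\ell,R,g_0)$ fix $h^*=g_0+g^*$ with $\|g^*\|\le R$ and
\begin{equation}\label{eq:m}
m:=P_0\psi_B(\ell-h^*)\le\inf_{\|g\|\le R}P_0\psi_B(\ell-g_0-g)+1/N.
\end{equation}
This function does not depend on the sample. Put $T_\pm=[\pm h^*-4B]_+$, and let $\bar h=h^*-T_++T_-$ be the truncation of $h^*$ to $[-4B,4B]$. The function $Y=\ell-\bar h$ satisfies $|Y|\le\min\{|\ell-h^*|,5B\}$, so $P_0Y^2\le5Bm$.

Set $\eta_0=1/2500$. We work on the intersection of the following events.
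\begin{enumerate}
\item[(i)] For each pair $(R,g_0)$: the conclusion of Lemma~\ref{lem:margin} with $v=v_0$, for $F(\xi,z)=|g_0+z|$ with $\eta=1$, and for the two functions $F(\xi,z)=\pm(g_0+z)$ with $\eta=\eta_0$.
\item[(ii)] For each triple: the conclusion of Lemma~\ref{lem:margin} with $v=4u$, $\eta=1$ and $F(\xi,z)=|\ell(\xi)-g_0-z|$.
\item[(iii)] For each triple: Bernstein's inequality $|(P_0-\PN)Y|\le c\sqrt{Bmu/N}+cBu/N$, with failure probability $2e^{-4u}$.
\end{enumerate}
The total failure probability is at most $4N^4(3e^{-v_0}+3|\NN|e^{-4u})\le24e^{-4}\delta\le\delta$. The events in (i) do not involve $\ell$. This is why large values of $h$ will cost $v_0$ rather than $u$.

\emph{Step 4: an empirical approximation bounds $m$.} Let $h=g_0+g$ with $\|g\|\le R$, and put $Z=\ell-h$. For $s\in[1/N,2]$, event (ii) gives
\[
P_0[|Z|>4s]\le2\PN[|Z|>s]+c\,(j(s)+u/N).
\]
For $2<s\le R$, we have $\{|Z|>4s\}\subset\{|h|>3s\}$ and $\{|h|>3s/2\}\subset\{|Z|>s\}$. So event (i) at level $3s/2$ gives
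\[
P_0[|Z|>4s]\le2\PN[|Z|>s]+c\,(j(s)+v_0/N).
\]
For $s>\max\{2,R\}$ the left side vanishes. Multiply by $\psi_B'(s)\le2$ and integrate over $s>0$, bounding the probability by $1$ on $(0,s_0)$. Since $\psi_B(s_0)=Bu/N$, we obtain
\[
P_0\psi_B(Z/4)\le2\PN\psi_B(Z)+\frac{Bu}N+c\Big(\int_{s_0}^\infty\psi_B'(s)j(s)\,ds+\frac uN+\frac{Rv_0}N\Big).
\]
Now $\psi_B(z)\le16\psi_B(z/4)$, so \eqref{eq:elem} and \eqref{eq:m} yield
\begin{equation}\label{eq:mbound}
m\le32\,\PN\psi(\ell-h)+c\,\Err.
\end{equation}

\emph{Step 5: fluctuation of the residual.} By (iii), the arithmetic--geometric mean inequality and \eqref{eq:elem},
\[
|(P_0-\PN)Y|\le\eta_0m+c\,\Err.
\]
To treat $T_\pm$, fix a sign and put $G(b)=P_0[\pm h^*-b]_+$. On the set $\{|h^*|>2B\}$ we have $\psi_B(\ell-h^*)\ge|h^*|-B>B$. Hence, on $[2B,\infty)$, the function $G$ is at most $m$ and is $(m/B)$-Lipschitz.

For $b\ge4B$, integrate the inequality in (i) over $b/(1+\eta_0)\le s\le1+2R$. Beyond this range its left side vanishes. The range has length at most $2R$, and $\psi_B'=1$ on it. So \eqref{eq:elem} gives, for both choices of $(Q,Q')$,
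\[
Q[\pm h^*-b]_+\le(1+\eta_0)^2\,Q'\big[\pm h^*-b/(1+\eta_0)\big]_++c\,\Err.
\]
Take $Q=\PN$ with $b=4B$, and then $Q=P_0$ with $b=4B(1+\eta_0)$. The Lipschitz bound on $G$ gives
\[
\PN T_\pm\le(1+\eta_0)^2(P_0T_\pm+4\eta_0m)+c\,\Err,\qquad
P_0T_\pm-4\eta_0m\le(1+\eta_0)^2\PN T_\pm+c\,\Err.
\]
Since $P_0T_\pm\le m$, these imply $|(P_0-\PN)T_\pm|\le19\eta_0m+c\,\Err$. From $\ell-h^*=Y-T_++T_-$ we conclude that
\begin{equation}\label{eq:resid}
|(P_0-\PN)(\ell-h^*)|\le39\eta_0m+c\,\Err.
\end{equation}

Finally, $|(P_0-\PN)h^*|\le\Delta R$. Adding this to \eqref{eq:resid} and inserting \eqref{eq:mbound} proves \eqref{eq:goal}, because $39\cdot32\,\eta_0<1/2$.
\end{proof}

\subsection{The cost of sampling the constraint}
We now pass to infinite classes. Call $h=g_0+g$, with $g_0\in\R$ and $g\in\HH$, a \emph{sample majorant} of $\ell$ if $h(\xi_i)\ge\ell(\xi_i)$ for all $i$. Given an admissible $r$, write
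\begin{equation}\label{eq:rho}
\rho=r+\frac{\log(eN/\delta)}N.
\end{equation}
If $h\ge\ell$ held on all of $\Xi$, we would have $P_0\ell\le\PN h+\Delta\|g\|$. Sample majorants satisfy nearly the same bound.

\begin{proposition}\label{prop:transfer}
Let $r$ be admissible for a class $\LL$ of $[0,1]$-valued functions, and put
\[
\omega=c\sqrt C\Big(\sqrt{\frac\rho N}\,\log\Big(e+\frac1\rho\Big)+\frac LN\Big).
\]
With probability at least $1-\delta$, for all $\ell\in\LL$, all sample majorants $h=g_0+g$ of $\ell$, and all $\eps>0$,
\begin{align}
P_0\ell&\le\PN h+(\Delta+\omega)\|g\|+c\rho,\label{eq:t1}\\
P_0\ell&\le\PN h+\eps\|g\|+c\rho+c\sqrt\rho\;\frac{[\Delta+\omega-\eps]_+}\eps.\label{eq:t2}
\end{align}
\end{proposition}
\begin{proof}
Let $C=1$. Since $\PN h\ge0$ and $P_0\ell\le1$, we may assume $\rho\le1/2$. Let $\NN$ be the net of Definition~\ref{def:adm}, and let $u=2N\rho$. Then $\log(4eN|\NN|/\delta)\le u\le N$.

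We use Talagrand's inequality in the form of~\cite[Theorem~2.1]{BBM}. For a class $\mathcal F$ with values in $[-1,1]$ and variances at most $r$, each of $\sup_{\mathcal F}(P_0-\PN)F$ and $\sup_{\mathcal F}(\PN-P_0)F$ is at most $4\Rad(\mathcal F)+\sqrt{2ry/N}+8y/(3N)$ with probability at least $1-e^{-y}$. We apply it to $\mathcal D_r$ and to $\{D^2:D\in\mathcal D_r\}$. The second class has Rademacher average at most $2r$ by the contraction principle. We also apply Hoeffding's inequality on $\NN$, and Lemma~\ref{lem:key}. Give each of these four steps failure probability $\delta/4$. Then, with probability at least $1-\delta$, inequality \eqref{eq:key} holds with $\omega$ in place of $c\,\omega_0$, and
\[
\sup_{D\in\mathcal D_r}(P_0-\PN)D\le c\rho,\qquad \sup_{D\in\mathcal D_r}\PN D^2\le c\rho,\qquad \max_{\ell'\in\NN}(P_0-\PN)\ell'\le\sqrt\rho.
\]

Given $\ell$, choose $\ell'\in\NN$ with $\ell-\ell'\in\mathcal D_r$. Since $\psi(a+b)\le2|a|+4b^2$ and $h\ge\ell$ on the sample,
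\[
\tfrac12\PN\psi(\ell'-h)\le\PN(h-\ell)+2\PN(\ell-\ell')^2\le\PN(h-\ell)+c\rho.
\]
Therefore $(P_0-\PN)\ell\le\PN(h-\ell)+(\Delta+\omega)\|g\|+c\rho$, which is \eqref{eq:t1}.

On the same event, $P_0\ell\le\PN\ell+c_1\sqrt\rho\le\PN h+c_1\sqrt\rho$ for a universal constant $c_1$. This proves \eqref{eq:t2} when $\eps\|g\|\ge c_1\sqrt\rho$. Otherwise $\|g\|<c_1\sqrt\rho/\eps$, and \eqref{eq:t2} follows from \eqref{eq:t1}.
\end{proof}

The radius \eqref{eq:eps0} leaves just enough room to absorb $\omega$ without lowering the confidence level.

\begin{proposition}\label{prop:apriori}
Let $r$ be admissible for $\LL$, and put $\tau=\frac1{150}\sqrt{C/(NL)}$. With probability at least $1-\delta$, for all $\ell\in\LL$ and all sample majorants $h=g_0+g$ of $\ell$,
\[
P_0\ell\le\PN h+(\eps_0-\tau)\|g\|+c\rho.
\]
\end{proposition}
\begin{proof}
We may assume $C=1$ and $\rho\le1$. The variable $W=\sqrt N\Delta$ is the norm of $N^{-1/2}\sum_i(k(\xi_i,\cdot)-\E k(\xi_i,\cdot))$. So $\E W^2\le1$, and changing one observation changes $W$ by at most $2/\sqrt N$.

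Let $\Phi$ be the standard normal distribution function. Pinelis~\cite{Pinelis} proved that a martingale started at $0$, whose increments lie in predictable intervals of lengths $2s_i$ with $\sum_is_i^2=1$, ends at or above $s$ with probability at most $5.7(1-\Phi(s))$. Apply this to the Doob martingale of $W$, and apply Markov's inequality to $W^2$. For $s\ge1$ we get
\[
\Pr[W\ge1+s]\le\min\big\{(1+s)^{-2},\ 5.7(1-\Phi(s))\big\}\le0.96\,e^{-s^2/2}.
\]
Indeed, $e^{s^2/2}(1+s)^{-2}\le e^2/9$ on $[1,2]$, while $5.7e^{s^2/2}(1-\Phi(s))$ is decreasing and is below $0.96$ at $s=2$. The choice $s=\sqrt{2L}-1/(75\sqrt L)\ge1$ gives
\[
\Pr[\Delta>\eps_0-2\tau]\le0.96\,e^{\sqrt2/75}\delta\le0.98\,\delta.
\]

Apply Proposition~\ref{prop:transfer} with $\delta/50$ in place of $\delta$. This changes $L$ and $\rho$ by a factor of at most $7$, which we absorb in the constants. Both events hold with probability at least $1-\delta$. For $\eps=\eps_0-\tau\ge\sqrt{L/N}$, the inequality $a\le\tau+a^2/(4\tau)$ then gives
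\[
[\Delta+\omega-\eps]_+\le[\omega-\tau]_+\le c\rho\log^2\Big(e+\frac1\rho\Big)\sqrt{\frac LN}+\frac{cL}N\le c\sqrt\rho\,\sqrt{\frac LN}\le c\sqrt\rho\,\eps.
\]
Here we used that $\sqrt\rho\log^2(e+1/\rho)$ is bounded on $(0,1]$ and that $L/N\le\rho$. Now \eqref{eq:t2} gives the claim.
\end{proof}

\subsection{CVaR constraints}
We can now prove the main result. For $\eps\ge\eps_0$, define
\[
\kappa_\eps=\frac{\eps-\eps_0+\tau}{2\sqrt C}=\frac{\eps-\eps_0}{2\sqrt C}+\frac1{300\sqrt{NL}}.
\]

\begin{theorem}[Fast-rate guarantee for the sampled MMD-DRCCP]\label{thm:main}
Let $|f|\le M/2$, and let $r$ be admissible for $\LL_f$. With probability at least $1-\delta$, for all $\alpha\in(0,1)$, all radii $\eps\ge\eps_0$ and all $x\in\hat Z_\eps$,
\begin{equation}\label{eq:main}
\alpha\CVaR[f(x,\xi)]\le cM\Big(r+\frac{\log(eN/\delta)}N\Big)-\kappa_\eps\max_{i\le N}\,[f(x,\xi_i)]_+ .
\end{equation}
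\end{theorem}
\begin{proof}
Let $(t,g_0,g)$ satisfy \eqref{eq:program} with $0\le t\le M/2$. Then $h/M$ is a sample majorant of $[f(x,\cdot)+t]_+/M\in\LL_f$. By \eqref{eq:cvar}, Proposition~\ref{prop:apriori} and \eqref{eq:budget},
\[
\alpha\CVaR[f(x,\xi)]\le\PN h+(\eps_0-\tau)\|g\|+cM\rho-t\alpha\le cM\rho-2\sqrt C\,\kappa_\eps\|g\|.
\]
For each $i$, we have $2\sqrt C\|g\|\ge h(\xi_i)-\PN h\ge f(x,\xi_i)+t-t\alpha\ge f(x,\xi_i)$. Since also $\|g\|\ge0$, this proves \eqref{eq:main}.
\end{proof}

Lemma~\ref{lem:rates} and \eqref{eq:vc} turn this into rates. For an integer $1\le d\le N$, write
\[
\Gamma=\frac{d\log(eN/d)+\log(1/\delta)}N,
\]
and note that $\log(eN)\le d\log(eN/d)$.

\begin{corollary}\label{cor:rates}
Let $|f|\le M/2$ and $\eps\ge\eps_0$. With probability at least $1-\delta$, the supremum of $\alpha\CVaR[f(x,\xi)]$ over $x\in\hat Z_\eps$ is at most
\begin{enumerate}
\item[(a)] $cM\min\{\alpha,\Gamma\}$, if $\{f(x,\cdot)\}$ has pseudo-dimension at most $d$;
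\item[(b)] $\mathcal O(N^{-2/(2+p)})$, if this class has uniform entropy $\mathcal O(\gamma^{-p})$ with $0<p<2$;
\item[(c)] $o(N^{-1/2})$, if this class is $P_0$-Donsker.
\end{enumerate}
In (b) and (c), $f$, $P_0$ and $\delta$ are fixed as $N\to\infty$.
\end{corollary}

The entry $\alpha$ in the minimum is the trivial bound $\CVaR[f]\le M/2$.

\begin{remark}
In all three cases the term of order $1/\sqrt N$ in \eqref{eq:main} has a negative sign. On the event of the theorem, every feasible $x$ with $\max_if(x,\xi_i)\ge cM\rho\sqrt{NL}$ satisfies the true CVaR constraint exactly. This threshold tends to zero as $N$ grows.
\end{remark}

A bootstrap radius is also proposed in~\cite{NKSZ}. Since \eqref{eq:t2} is uniform in $\eps$, it applies to radii computed from the data.

\begin{corollary}\label{cor:data}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, for all $a>0$, all $\eps\ge\max\{\Delta,a\sqrt{C/N}\}$ and all $x\in\hat Z_\eps$,
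\[
\alpha\CVaR[f(x,\xi)]\le cM\rho\Big(1+\frac{\log(e+1/\rho)+\sqrt L}a\Big).
\]
\end{corollary}
\begin{proof}
Repeat the first display in the proof of Theorem~\ref{thm:main} using \eqref{eq:t2}. Its last term is at most $c\sqrt\rho\,\omega/\eps\le c\rho(\log(e+1/\rho)+\sqrt L)/a$, because $L/N\le\rho$.
\end{proof}

So a radius of order $1/\sqrt N$ that covers $P_0$ with probability $1-\beta$ gives the fast rate, up to logarithmic factors, with probability $1-\beta-\delta$. We make no claim here about the coverage of the bootstrap itself.

\subsection{Exact satisfaction of the chance constraint}
The corollary in~\cite[Section~3]{NKSZ} concerns the relaxed event $f\le M\sqrt{2L/N}$. Applying Proposition~\ref{prop:apriori} to indicators controls the original event and removes the bound on $f$.

\begin{theorem}\label{thm:chance}
Let $f$ be real-valued and possibly unbounded. Let $r$ be admissible for $\mathcal I_f$, and define $\rho$ by \eqref{eq:rho}. With probability at least $1-\delta$, for all $\alpha\in(0,1)$, $\eps\ge\eps_0$ and $x\in\hat Z_\eps$,
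\[
P_0[f(x,\xi)>0]\le\big[\alpha-(1-\alpha)\kappa_\eps\big]_++c\rho.
\]
\end{theorem}
\begin{proof}
Let $\ell=\mathbf 1(f(x,\cdot)>0)$. If $\ell$ vanishes on the sample, then $0$ is a sample majorant, and Proposition~\ref{prop:apriori} gives $P_0\ell\le c\rho$.

Otherwise $f(x,\xi_i)>0$ for some $i$, and \eqref{eq:program} forces $t>0$. Then $h/t$ is a sample majorant of $\ell$, and $2\sqrt C\|g\|/t\ge(h(\xi_i)-\PN h)/t\ge1-\alpha$. By Proposition~\ref{prop:apriori} and \eqref{eq:budget},
\[
P_0\ell\le\alpha-2\sqrt C\,\kappa_\eps\|g\|/t+c\rho\le\alpha-(1-\alpha)\kappa_\eps+c\rho.\qedhere
\]
\end{proof}

The bound is at most $\alpha$ as soon as $c\rho\le\min\{\alpha,(1-\alpha)\kappa_\eps\}$. With \eqref{eq:vc} this gives the following.

\begin{corollary}\label{cor:chance}
There is a universal constant $c$ with the following property. Let $\alpha\le1/2$, let the sets $\{f(x,\cdot)>0\}$ have VC dimension at most $d\le N$, and suppose that $c\,\Gamma\le\alpha$. Assume that either
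\[
\eps\ge\eps_0\ \text{ and }\ c\,\Gamma\le1/\sqrt{NL},\qquad\text{or}\qquad \eps\ge\eps_0+c\sqrt C\,\Gamma.
\]
Then, with probability at least $1-\delta$, every $x\in\hat Z_\eps$ satisfies $P_0[f(x,\xi)\le0]\ge1-\alpha$.
\end{corollary}

\section{Analytical examples}\label{sec:examples}
The first three examples can be solved by hand and show the limits of the sampled program. The last one revisits an experiment from~\cite{NKSZ}.

\subsection{Allocation to unobserved scenarios}\label{sec:lower}
The following construction adapts the coupon-collector example for consistent learning rules, see e.g.~\cite{AO}.

\begin{proposition}\label{prop:lower}
Let $1\le d\le N$ and $\alpha\le1/2$. There is a problem with linear cost and $|f|\le M/2$, in which $\{f(x,\cdot)\}$ has pseudo-dimension at most $d$, with the following property. With probability greater than $\delta$, for every kernel and every radius, every optimal solution $\hat x$ of the sampled program satisfies
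\[
P_0[f(\hat x,\xi)>0]\ge\min\Big\{\frac12,\frac\Gamma6\Big\},\qquad
\alpha\CVaR[f(\hat x,\xi)]\ge\frac M2\min\Big\{\alpha,\frac\Gamma6\Big\}.
\]
\end{proposition}
\begin{proof}
Let $\Xi=\{0,1,\dots,n\}$, and let each of $1,\dots,n$ have probability $p\le1/n$. Put
\[
\mathcal X=\Big\{x\in\{0,1\}^n:\sum_lx_l\le d\Big\},\qquad f(x,\xi)=\frac M2x_\xi\quad(x_0:=0),
\]
and maximize $\sum_lx_l$. The pseudo-dimension is at most $d$.

Since $f\ge0$ and $t\ge0$, \eqref{eq:program} implies $\PN f(x,\cdot)+t\le t\alpha$. So a feasible $x$ vanishes at all observed indices. Conversely, every such $x$ is feasible with $t=g_0=0$ and $g=0$. Let $U$ be the number of unobserved indices in $\{1,\dots,n\}$. Every optimal solution then has violation probability $V=p\min\{d,U\}$, and $\alpha\CVaR[f(\hat x,\xi)]=\frac M2\min\{\alpha,V\}$.

Suppose first that $d\log(eN/d)\ge2L$. Let $z=eN/d$, $p=\log z/(4N)\le1/4$ and $n=\lfloor1/p\rfloor\ge3/(4p)$. Then $(1-p)^N\ge e^{-4Np/3}=z^{-1/3}$, and
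\[
\mu:=\E U\ge\frac{3d}e\,\frac{z^{2/3}}{\log z}\ge2d.
\]
The events that two distinct indices are unobserved are negatively correlated, so $\operatorname{Var}U\le\mu$. Cantelli's inequality gives $\Pr[U\le d-1]\le\mu/(\mu+(\mu/2+1)^2)\le1/3$. Thus $V=dp\ge\Gamma/6$ with probability at least $2/3>\delta$.

If instead $d\log(eN/d)<2L$, take $n=1$ and $p=\min\{1/2,L/(2N)\}$. With probability $(1-p)^N>e^{-2Np}\ge\delta$, we have $V=p\ge\min\{1/2,\Gamma/6\}$.
\end{proof}

Together with Corollary~\ref{cor:rates}(a), this determines the worst-case CVaR violation of the sampled program. For $\alpha\le1/2$ and any radius $\eps\ge\eps_0$, at confidence $1-\delta$, it is
\[
\Theta\Big(M\min\Big\{1,\ \frac{d\log(eN/d)+\log(1/\delta)}{\alpha N}\Big\}\Big).
\]
The violation sets in the example have VC dimension at most $d$. So for $\alpha<1/2$ the condition $c\,\Gamma\le\alpha$ in Corollary~\ref{cor:chance} is also necessary, up to the constant, at every radius.

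\subsection{A linear problem with constant violation}\label{sec:counter}
In the same construction take $n=2N$, $p=1/n$ and $\mathcal X=[0,1]^n$. The constraint is linear in $x$, and the optimal solution is the indicator of the unobserved indices. It is certified by $g=0$, so all boundedness assumptions of~\cite{NKSZ} hold. For every sample, however, $P_0[f(\hat x,\xi)=M/2]\ge1/2$. Hence $\CVaR[f(\hat x,\xi)]=M/2$ for $\alpha\le1/2$. When $N>8L/\alpha^2$, this exceeds $M\sqrt{2L/N}$ even after multiplication by $\alpha$. Some complexity term, such as $r$ in Theorem~\ref{thm:main}, is therefore unavoidable.

\subsection{A two-point problem with a small radius}
The fast rate is a result of the robustification. Let $\Xi=\{0,1\}$ and $P_0(\{1\})=p=\alpha/2$. Take any kernel with $D=\|k(1,\cdot)-k(0,\cdot)\|>0$. We minimize $x\in[0,1]$ with $f(x,\xi)=\frac M2(\xi-x)$, so that $\alpha\CVaR[f(x,\xi)]=\frac M2(p-\alpha x)$.

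The function $h(\xi)=M\xi/2$ equals $g_0+g$ for $g=M(k(1,\cdot)-k(0,\cdot))/(2D^2)$ and a suitable $g_0$. Let $\hat p=\PN(\{1\})$. With $t=Mx/2$, this $h$ certifies every $x$ with $\alpha x\ge\hat p+\eps/D$. The point $x=1$ is always feasible. Hence the optimal solution satisfies
\[
\alpha\CVaR[f(\hat x,\xi)]\ge\frac M2\Big(p-\hat p-\frac\eps D\Big).
\]
Suppose that $\limsup_N\sqrt N\eps<D\sqrt{p(1-p)}\,\Phi^{-1}(1-\delta)$. By the central limit theorem, for large $N$ the right side exceeds a fixed positive multiple of $1/\sqrt N$ with probability greater than $\delta$. For fixed $\alpha$ and small $\delta$, a radius of order $\sqrt{\log(1/\delta)/N}$ is thus necessary for any rate $o(1/\sqrt N)$.

\subsection{Portfolio optimization with Gaussian uncertainty}
The portfolio experiment in~\cite[Section~4.1]{NKSZ} uses $f(x,\xi)=(\xi^Tx)^2-1$ with Gaussian $\xi\in\R^3$. This function is unbounded, so it falls outside the guarantee given there. Its violation sets are unions of two half-spaces and have finite VC dimension. By Corollary~\ref{cor:chance}, for all $N$ beyond a threshold depending only on $\alpha\le1/2$ and $\delta$, the solution computed with radius \eqref{eq:eps0} satisfies the true chance constraint with probability at least $1-\delta$.

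\section{Further Related Work}\label{sec:related}
Generalization bounds for exact MMD balls were given by Staib and Jegelka~\cite{SJ} and by Zeng and Lam~\cite{ZL}. Dellaporta, Barp and Briol~\cite{DBB} extend them to contamination and distribution shift. These bounds use the fact that $P_0$ is available to the adversary, which constraint sampling destroys. Staib and Jegelka also restrict the adversary to reweightings of the sample and connect this to variance regularization. They observe that the coverage argument is lost under this restriction.

The closest fast-rate result is that of Duchi and Namkoong~\cite{DN}. They show that the worst case over a $\chi^2$ ball bounds the true mean uniformly over a class, where both the $\chi^2$ radius and the remainder are of the order of the log covering number divided by $N$. For $Q$ supported on the sample, $\MMD(Q,\PN)^2\le C\chi^2(Q\|\PN)$ and $Q\ell\le\PN h+\MMD(Q,\PN)\|g\|$ for every sample majorant $h$. Their theorem therefore applies to \eqref{eq:program} once $\eps$ is of order $\sqrt{Cd\log N/N}$. This is the second row of Table~\ref{tab:comp}. The radii in the Wasserstein guarantees of~\cite{Gao,LM}, and in the integral probability metric guarantees of~\cite{FCHW}, also grow with the complexity of the class. So does the tightening of the risk level in sample approximations of CCPs~\cite{LA}. In Theorem~\ref{thm:main} the complexity appears only in the remainder.

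Step~4 of Lemma~\ref{lem:key} is an optimistic rate in the spirit of~\cite{SST}. Absorbing a variance term into a negative empirical term is the idea behind offset Rademacher complexities~\cite{LRS}. To our knowledge, the new element is inequality \eqref{eq:key}, in which the realized MMD multiplies $\|g\|$ with coefficient exactly one.

\section{Conclusion}
At its original dimension-free radius, the sampled MMD-DRCCP has worst-case CVaR violation of order $M(d\log(eN/d)+\log(1/\delta))/(\alpha N)$, capped at $M$, over constraints of pseudo-dimension $d$. The violation is $o(1/\sqrt N)$ for every Donsker class. Under a VC condition the chance constraint holds exactly for large $N$, with no boundedness assumption. Our universal constants are large and we have not optimized them, so the bounds identify rates rather than numerical certificates for small samples. Practical constants, and the smallest sufficient radius as $\alpha\to0$, are not settled here.

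\end{document}
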